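\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\unif}{\mathrm{unif}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the Block Length Needed to Beat Forwarding in Large Binary-Symmetric Parallel-Relay Networks with a Very Noisy First Hop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the symmetrical binary-symmetric parallel-relay network when each relay processes only $n$ symbols at a time. As the number $K$ of relays grows, the capacity approaches one bit exponentially fast. We ask how large $n$ must be before the exponent can exceed the exponent $B$ of forwarding. We answer this in the limit of a very noisy first hop, with the cross-over probability of the second hop fixed in $(0,1/2)$. The critical length is $(1+o(1))B^{-1}\ln(1/B)$. If $n$ is below it by any fixed factor, no relay maps improve the exponent at all, and forwarding achieves the capacity of the block-limited network exactly for all sufficiently large odd $K$. If $n$ is above it by any fixed factor, simple affine maps beat forwarding. In the same limit we find the whole trade-off. At $x$ times the critical length, the attainable fraction of the largest possible improvement tends to $0$ for $x\le2$, to $1/2-1/x$ for $2\le x\le4$, and to $(1-x^{-1/2})^2$ for $x\ge4$.
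\end{abstract}

\section{Introduction}

In the binary-symmetric parallel-relay (BSPR) network, a source reaches a destination through $K$ relays, and every link is an independent binary symmetric channel (BSC). Ong, Johnson, and Kellett~\cite{ojk} showed that relays which repeat each received symbol approach the limit of one bit per network use as $K$ grows. They also compared their schemes by delay, which for each scheme is either two network uses or infinite. This leaves a question about the delays in between: \emph{how many symbols must a relay collect before it can do better than forward them?} One might expect two or three to give some small gain. We show that, in a large network with a very noisy first hop, a great many symbols give no gain at all, and we locate the point at which this changes.

Most work on parallel relays, beginning with~\cite{schein}, lets the relays use arbitrarily long blocks. Compress-and-forward was analyzed for many relays in~\cite{sssk}, and it is optimal for relays that do not know the codebook and have conditionally independent observations~\cite{azcs}. Bounds below the cut-set bound are known for two relays~\cite{wops,gll}. In the related CEO problem, the error exponent for many agents and unbounded blocks was found in~\cite{bzv}. None of these results says what block length is needed for a gain.

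Limited processing has been studied in other settings, for example: (a) cascades of channels whose intermediate nodes use finite blocks~\cite{nft}; (b) detection by many sensors with finite-valued messages~\cite{tsitsiklis}; (c) transmission of a uniform binary source over one BSC, where uncoded transmission minimizes the bit error rate at every block length~\cite{grv,kv}; and (d) transmission of a Gaussian source with decoder side information, where numerically optimized scalar maps already beat linear ones~\cite{akyol}. A relay in a large BSPR network faces problem (c) with weak side information, since the destination learns the source block from the other relays. We know of no earlier result that identifies a sharp block length at which uncoded transmission stops being exactly optimal.

The mechanism is as follows. A relay can flip its forwarded block by a mask that depends on what it received. The destination identifies the mask by comparing the block with the source block, so the choice of mask carries extra information. A wrongly identified mask, however, ruins order $n$ symbols. Masking therefore pays once a single source--relay--destination path can carry a message with error probability about $1/n$. Our converse shows that no other relay map does better.

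\subsection{Main Results}

Let $E_n$ be the exponent in $K$ of the gap to one bit when the relays use blocks of length $n$. Let $B$ be the exponent of forwarding, and let $L=\ln(1/B)$. All results concern the symmetrical network with both cross-over probabilities in $(0,1/2)$. The \emph{very noisy limit} means that the first cross-over probability tends to $1/2$ while the second is fixed.
\begin{itemize}
\item Theorems~\ref{thm:general} and~\ref{thm:pivot} hold for all cross-over probabilities. They give an upper bound to $E_n$, and an explicit length beyond which $E_n>B$.
\item Theorem~\ref{thm:exact} shows that, in the very noisy limit and for $n\le(1-\epsilon)L/B$, we have $E_n=B$ exactly. Forwarding then achieves the block-limited capacity for all sufficiently large odd $K$.
\item Corollary~\ref{cor:critical} gives the critical length $(1+o(1))L/B$ in the very noisy limit.
\item Theorems~\ref{thm:upper} and~\ref{thm:mask} give matching bounds to $E_n-B$ in the very noisy limit, for every limiting value of $nB/L$. They are combined in Corollary~\ref{cor:profile}.
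\end{itemize}

\section{Channel Model and Notation}

We write bits as $\pm1$, multiply vectors componentwise, and measure information in nats. The source sends $U\in\{\pm1\}^n$. Relay $i$ receives $V_i$, and the destination receives $Y_i$, where
\begin{equation}
V_i=UZ_i,\qquad X_i=f_i(V_i),\qquad Y_i=X_iN_i,\qquad i=1,\dots,K.
\end{equation}
All noise symbols are independent. Those in $Z_i$ have mean $\rho=1-2p_s$, and those in $N_i$ have mean $\delta=1-2p_d$, where $p_s,p_d\in(0,1/2)$ are the cross-over probabilities. We write $\bar Y=(Y_1,\dots,Y_K)$.

The maps $f_i:\{\pm1\}^n\to\{\pm1\}^n$ are arbitrary and may differ between relays. A relay sends $X_i$ while it receives the next block, so a block reaches the destination within $2n$ network uses. A \emph{forwarding} relay uses the identity map.

For $|y|\le1$ and $|y|<1$ respectively, let
\[
\phi(y)=\tfrac{1+y}{2}\ln(1+y)+\tfrac{1-y}{2}\ln(1-y)=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)},\qquad
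\beta(y)=-\tfrac12\ln(1-y^2).
\]
These are the capacity and the Bhattacharyya distance of a BSC whose noise has mean $y$. We put
\[
B=\beta(\rho\delta),\qquad z=e^{-B},\qquad L=\ln(1/B),\qquad \kappa=\delta/\artanh\delta .
\]

\begin{definition}
The \emph{block-limited capacity} and its \emph{exponent} are
\[
C_{K,n}=\frac1n\max_{f_1,\dots,f_K}\max_{p(u)}I(U;\bar Y),\qquad
E_n=\limsup_{K\to\infty}-\frac1K\ln(\ln2-C_{K,n}).
\]
The \emph{critical length} is $n^*=\min\{n:E_n>B\}$.
\end{definition}

Thus the source and the destination may code over many blocks, and only the relays are limited. Let $R_{\rm f}(K)$ be the capacity with forwarding relays, and let $H_{\rm f}(K)=\ln2-R_{\rm f}(K)$. The uniform input attains $R_{\rm f}(K)$, and $H_{\rm f}(K)\to0$~\cite{ojk}.

The same exponent governs an uncoded source. Let $P_{K,n}$ be the least probability of error in recovering a uniform $U$ from $\bar Y$, over all relay maps.

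\begin{lemma}\label{lem:uniform}
Fix $n,\rho,\delta$. For relay maps that attain $C_{K,n}$, and with $U$ uniform,
\begin{equation}\label{eq:uniform}
n(\ln2-C_{K,n})\ge(1-o(1))H(U|\bar Y)\qquad\text{as }K\to\infty.
\end{equation}
Moreover, $E_n=\limsup_{K}-K^{-1}\ln P_{K,n}$.
\end{lemma}

\begin{IEEEproof}
For the optimal input $p$, we have $n(\ln2-C_{K,n})=D(p\|\unif)+H_p(U|\bar Y)$. This is at most $nH_{\rm f}(K)$, which tends to zero, so $p\ge(1-o(1))\unif$ pointwise. Conditional entropy is concave and nonnegative in $p$, which gives~\eqref{eq:uniform}.

For any maps and uniform $U$, we have $n(\ln2-C_{K,n})\le H(U|\bar Y)$. Their least error probability $P$ satisfies $P\le H(U|\bar Y)\le h(P)+nP\ln2$, where $h$ is the binary entropy. The second claim follows.
\end{IEEEproof}

The union-Bhattacharyya bound for forwarding relays now gives $E_n\ge B$ for every $n$.

\begin{definition}
In the \emph{very noisy limit}, $\delta\in(0,1)$ is fixed and $\rho\to0$, so that $B\sim\rho^2\delta^2/2$. A block length $n=n(\rho)$ has \emph{scale} $x\in[0,\infty]$ if $nB/L\to x$. We define
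\begin{equation}
\Gamma(x)=\begin{cases}0,&0\le x\le2,\\ 1/2-1/x,&2\le x\le4,\\ (1-x^{-1/2})^2,&4\le x\le\infty.\end{cases}
\end{equation}
\end{definition}

Note that $K\to\infty$ is taken first, in the definition of $E_n$, and $\rho\to0$ afterwards.

\section{An Equivalent Model for a Single Symbol}

When only one relay is under discussion, we drop its index and use subscripts for positions in the block. We write $U_{-t}$ for $U$ without position $t$. For a relay map $f$ and uniform $U$, define
\begin{equation}
a_t=\E[V_t|Y,U_{-t}],\qquad b(f)=\frac1n\sum_t\E\beta(\rho a_t),\qquad s(f)=\frac1n\sum_t\E a_t^2 .
\end{equation}
Since $V$ is uniform and independent of $Z$, we have $\E[U_t|Y,U_{-t}]=\rho a_t$. Forwarding gives $a_t=\delta Y_t$, $b=B$, and $s=\delta^2$.

As in the converse for the CEO problem~\cite{bzv}, we reveal $U_{-t}$ to the destination. For each $t$ and each value of $U_{-t}$, the network then becomes $K$ independent channels with the common uniform input $U_t$. The next lemma describes such a system. Let $g(v)=\cosh v\,\ln(2\cosh v)-v\sinh v$, which is positive.

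\begin{lemma}\label{lem:edge}
Let a uniform bit be sent through $K$ independent channels with finite output alphabets. Suppose that its conditional mean given output $i$ alone has the law of $y_i$, where $|y_i|\le\rho$. Take $y_1,\dots,y_K$ independent, and put $\theta_i=\artanh y_i$. Then the entropy of the bit given all outputs is
\begin{equation}\label{eq:edge}
\E\Big[g\Big(\sum_i\theta_i\Big)\prod_i\sech\theta_i\Big]\ \ge\ \frac{c}{\sqrt K}\exp\Big(-\sum_i\E\beta(y_i)\Big),
\end{equation}
where $c>0$ depends only on $\rho$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:edge}.
\end{IEEEproof}

\section{Upper Bounds to the Exponent}

\begin{theorem}\label{thm:general}
For all $n$ and all $\rho,\delta\in(0,1)$, we have $E_n\le\max_fb(f)$.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:edge} for each $t$ and each value of $U_{-t}$, and average by Jensen's inequality. This gives
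\begin{equation}\label{eq:avg}
\frac1nH(U|\bar Y)\ge\frac1n\sum_tH(U_t|\bar Y,U_{-t})\ge\frac{c}{\sqrt K}\exp\Big(-\sum_ib(f_i)\Big).
\end{equation}
Now use Lemma~\ref{lem:uniform}.
\end{IEEEproof}

To bound $b(f)$, we condition on $Y$ and allow the conditional law of $V$ to be arbitrary. So let $\nu$ be any law on $\{\pm1\}^n$, let $V\sim\nu$, and let $U=VZ$ with $Z$ independent of $V$. Write $\nu_u$ for the law of $V$ given $U=u$, and $\pi_u$ for the product of its marginals. Define
\begin{align*}
a_t(u)&=\E[V_t|U_{-t}=u_{-t}], & \Delta_t(u)&=a_t(u)^2-\delta^2,\\
T&=\E D(\nu_U\|\pi_U)=\sum_tH(V_t|U)-H(V|U), & G&=H(U)-\sum_tH(U_t|U_{-t}),\\
\Psi(u)&=D(\nu_u\|\pi_u)+\sum_t\Delta_t(u)^2, & \Psi&=\E\Psi(U).
\end{align*}
Here $T$ is a conditional total correlation and $G$ is a dual total correlation (see~\cite{austin}). We will see that $G$ measures what a relay gains from the destination's side information. The quantity $\Psi$ measures what it loses by departing from the posteriors that forwarding produces.

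\begin{lemma}\label{lem:identity}
If $\rho^2\le\kappa/48$, then every relay map satisfies
\begin{equation}\label{eq:balance}
n\,(b(f)-B)\le\frac{\kappa\rho^2}{z^2}\,\E_Y\Big[G-\frac{\Psi}{16}\Big],
\end{equation}
where $G$ and $\Psi$ are evaluated at the law of $V$ given $Y$.
\end{lemma}

\begin{IEEEproof}
For any $\nu$, the chain rule gives
\[
H(V)=H(V|U)+H(U)-nh(p_s),\qquad H(V_t|U)=H(V_t|U_{-t})+h(p_s)-H(U_t|U_{-t}).
\]
Combining these,
\[
n\ln2-H(V)=\sum_t\E\phi(a_t)+T-G .
\]
Take $\nu$ to be the law of $V$ given $Y$, and average over $Y$. The left side becomes $I(V;Y)$, which is at most $n\phi(\delta)$.

As a function of $a^2$, $\phi(a)$ has slope $1/(2\kappa)$ at $\delta^2$, and its second derivative is at least $1/6$. Hence $\phi(a_t)\ge\phi(\delta)+\Delta_t/(2\kappa)+\Delta_t^2/12$, and so
\[
\sum_t\E\Delta_t\le2\kappa\,\E_Y[G-\Psi/12].
\]
Taylor's theorem also gives $\beta(\rho a_t)\le B+\rho^2\Delta_t/(2z^2)+\rho^4\Delta_t^2$. Sum over $t$ and use $\rho^2\le\kappa/48$.
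\end{IEEEproof}

The main step of the paper is to compare the gain with the loss.

\begin{lemma}\label{lem:key}
In the very noisy limit, the following hold uniformly in $\nu$.
\begin{enumerate}
\item[(a)] For fixed $\epsilon\in(0,1)$, and uniformly over $n\le(1-\epsilon)L/B$,
\[
G\le2\rho^2\sum_t\Var a_t(U)\le o(1)\,\Psi .
\]
\item[(b)] If $n$ has scale $x$, then $G\le\Psi/24+(\Gamma(x)+o(1))\,nB$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendices~\ref{app:a} and~\ref{app:b}.
\end{IEEEproof}

Part (a) has no additive error term. This is why it yields exact optimality.

\begin{theorem}\label{thm:exact}
Fix $\delta,\epsilon\in(0,1)$. There is $\rho_0>0$ such that, for all $\rho<\rho_0$ and all $n\le(1-\epsilon)L/B$:
\begin{enumerate}
\item[(i)] $E_n=B$;
\item[(ii)] $C_{K,n}=R_{\rm f}(K)$ for all odd $K$ greater than some $K_0(n,\rho,\delta)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
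For small $\rho$, Lemma~\ref{lem:key}(a) gives $G\le\Psi/24$. Then~\eqref{eq:balance} gives
\begin{equation}\label{eq:strict}
b(f)\le B-\frac{\kappa\rho^2}{48n}\,\E_Y\Psi\qquad\text{for every }f.
\end{equation}
Part (i) follows from Theorem~\ref{thm:general}. For part (ii), see Appendix~\ref{app:exact}.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
In the very noisy limit, if $n$ has scale $x$, then $E_n\le B+\kappa\rho^2B\,(\Gamma(x)+o(1))$.
\end{theorem}

\begin{IEEEproof}
Combine Theorem~\ref{thm:general}, Lemma~\ref{lem:identity}, and Lemma~\ref{lem:key}(b), noting that $z\to1$.
\end{IEEEproof}

\begin{remark}
These bounds use the second hop only through $I(V;Y)\le n\phi(\delta)$. The upper bounds therefore remain valid if each relay has a noiseless link of the same capacity.
\end{remark}

\section{Lower Bounds to the Exponent}

We first show that it suffices to design one map with $s(f)>\delta^2$. As in~\cite{tsitsiklis}, the relays are divided into groups that use different maps.

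\begin{lemma}\label{lem:mix}
Let $F$ be a random relay map with $s=\E s(F)\ge\delta^2$.
\begin{enumerate}
\item[(a)] If $s>\delta^2$, then $E_n>B$.
\item[(b)] For each $\lambda\in(0,1)$, if $\rho$ is smaller than a constant depending only on $\lambda$ and $\delta$, then
\[
E_n\ge\min\{B+(1-\lambda)\rho^2(s-\delta^2)/2,\ 3B/2\}.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:mix}.
\end{IEEEproof}

\subsection{Forwarding with a Pivot}

The first scheme masks the block with its own first symbol:
\begin{equation}\label{eq:pivot}
X_1=V_1,\qquad X_t=V_1V_t\quad(t\ge2).
\end{equation}
This map is linear over the binary field. The versions of it that the relays use in Lemma~\ref{lem:mix} are affine.

\begin{theorem}\label{thm:pivot}
For all $\rho,\delta\in(0,1)$, if $n\ge2$ and $n\,e^{-(n-2)B}\le1-\delta^2$, then $E_n>B$.
\end{theorem}

\begin{IEEEproof}
Under~\eqref{eq:pivot}, the products $Y_jU_j=V_1N_jZ_j$, $j\ge2$, are independent observations of $V_1$ through a BSC whose noise has mean $\rho\delta$. Let $m$ be the conditional mean of $V_1$ given $l$ of them. Then $1-\E m^2\le\E\sqrt{1-m^2}=z^l$. Hence $\E a_1^2\ge1-z^{n-1}$.

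For $t\ge2$, the conditional mean of $V_t$ given $Y_t$ and the $n-2$ products with $j\ne t$ is $\delta Y_tm$. Hence $\E a_t^2\ge\delta^2(1-z^{n-2})$. Summing, $n(s-\delta^2)>1-\delta^2-nz^{n-2}\ge0$. Lemma~\ref{lem:mix}(a) completes the proof.
\end{IEEEproof}

\subsection{A Hybrid Scheme with Many Masks}

For longer blocks we combine digital and uncoded transmission, in the spirit of systematic source--channel coding~\cite{svz}. The relay quantizes a short head of its block, at a rate slightly higher than the head of its outgoing block can carry. The surplus part of the index selects a mask. The rest of the block is forwarded under that mask.

\begin{theorem}\label{thm:mask}
In the very noisy limit, if $n$ has scale $x$, then $E_n\ge B+\kappa\rho^2B\,(\Gamma(x)-o(1))$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:mask}.
\end{IEEEproof}

\section{Exponent vs.\ Block Length}

\subsection{The Critical Length}

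\begin{corollary}\label{cor:critical}
In the very noisy limit,
\[
n^*\sim\frac{1}{B}\ln\frac1B\sim\frac{4}{(1-2p_s)^2(1-2p_d)^2}\ln\frac1{1-2p_s}.
\]
Moreover, for fixed $\epsilon>0$ and small $\rho$, every $n\ge(1+\epsilon)L/B$ has $E_n>B$.
\end{corollary}

\begin{IEEEproof}
The function $(n-2)B-\ln n$ increases for $n\ge1/B$. At $n=(1+\epsilon)L/B$ it equals $\epsilon L-O(\ln L)$, which tends to infinity. So Theorem~\ref{thm:pivot} applies from this length on. Theorem~\ref{thm:exact} gives the matching lower bound to $n^*$.
\end{IEEEproof}

\subsection{Beyond the Critical Length}

\begin{corollary}\label{cor:profile}
In the very noisy limit, $\sup_lE_l-B\sim\kappa\rho^2B$. If $n$ has scale $x$, then
\[
\frac{E_n-B}{\sup_lE_l-B}\to\Gamma(x).
\]
\end{corollary}

\begin{IEEEproof}
Every sequence of block lengths has a subsequence with a scale, and $\Gamma\le\Gamma(\infty)=1$. Both claims thus follow from Theorems~\ref{thm:upper} and~\ref{thm:mask}.
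\end{IEEEproof}

\begin{remark}
At a fraction $\gamma$ of its capacity, a very noisy channel has reliability $\mathcal E(\gamma)$ times its capacity~\cite{gallager}, where
\begin{equation}\label{eq:rel}
\mathcal E(\gamma)=\max_{0\le r\le1}\Big(\frac r{1+r}-r\gamma\Big)=\begin{cases}1/2-\gamma,&0\le\gamma\le1/4,\\(1-\sqrt\gamma)^2,&1/4\le\gamma\le1.\end{cases}
\end{equation}
For $x\ge2$, $\Gamma(x)$ is the solution of $\mathcal E(\gamma)=1/x$. Two antipodal words have twice the zero-rate reliability. This explains why some gain appears at $x=1$, while a positive fraction of the full gain needs $x>2$.
\end{remark}

\subsection{Summary}

Table~\ref{tab:summary} collects the regimes.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Relays with block length of scale $x$, in the very noisy limit}
\label{tab:summary}
\centering
\begin{tabular}{c||c|c}
\hline
{\bf Scale} & {\bf Exponent of forwarding} & {\bf Limiting fraction of the full gain}\\
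\hline
$x<1$ & Exactly optimal & $0$\\
$1<x\le2$ & Strictly suboptimal & $0$\\
$2\le x\le4$ & Strictly suboptimal & $1/2-1/x$\\
$x\ge4$ & Strictly suboptimal & $(1-x^{-1/2})^2$\\
\hline
\end{tabular}
\end{table}

\subsection{Numerical Examples}

Theorem~\ref{thm:pivot} gives $n^*\le17$ for $p_s=p_d=0.1$, and $n^*\le65$ for $p_s=0.05$ and $p_d=0.3$. These are the two symmetrical examples of~\cite{ojk}. They are far from the very noisy limit, and we do not claim that the bounds are tight there. For $p_s=0.49$ and $p_d=0.1$, the theorem gives $n^*\le9.8\times10^4$, while $L/B\approx7.0\times10^4$.

\section{Reflection}

Forwarding is never optimal in exponent when both hops are noisy and the relays may use long enough blocks. With a very noisy first hop, however, it is exactly optimal over a long range of block lengths. The range ends when one path can carry one bit with error probability about $1/n$. Beyond that point, the value of further delay is described by the reliability function of that path. Even the full gain is then only a fraction of order $\rho^2$ of the exponent.

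Several cases remain open. We have not found $n^*$ away from the very noisy limit. For even $K$, we have shown optimality of forwarding in exponent, but not the exact capacity. Our converse also does not cover relays that keep unbounded memory from one block to the next.

\appendices

\section{Proof of Lemma~\ref{lem:edge}}\label{app:edge}

Let $P_i$ be the output law of channel $i$. Its transition probabilities are $P_i^\pm=P_i\,e^{\pm\theta_i}\sech\theta_i$. Put $S=\sum_i\theta_i$. The joint output law is $\cosh S\prod_iP_i\sech\theta_i$, and the posterior mean of the bit is $\tanh S$. Since $g(S)=\cosh S\,(\ln2-\phi(\tanh S))$, the entropy equals the left side of~\eqref{eq:edge}.

We claim that, for every finitely valued $y=\tanh\theta$ with mean zero and every $\xi\in[-1,1]$,
\begin{equation}\label{eq:chernoff}
\E[e^{\xi\theta}\sech\theta]\ge\exp(-\E\beta(y)).
\end{equation}
The left side is linear in the law of $y$, and the right side is convex. So it suffices to treat the extreme mean-zero laws, which have at most two atoms. One atom is trivial.

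With two atoms, $P^\pm$ are Bernoulli laws with parameters $\varsigma(v\pm r)$, where $\varsigma$ is the logistic function and $r>0$. Put
\[
\bar\varsigma(w)=\tfrac12[\varsigma(v+w)+\varsigma(v-w)],\qquad J(q)=\tfrac12[D(q\|P^+)+D(q\|P^-)],
\]
where $q$ denotes a Bernoulli law and its parameter. Then $\E\beta(y)=J(\bar\varsigma(r))$. The function $J$ is convex, with its minimum at $\bar\varsigma(0)$. The two divergences are equal at $q^*=r^{-1}\int_0^r\bar\varsigma(w)\,dw$. So Jensen's inequality gives
\[
-\ln\E[e^{\xi\theta}\sech\theta]\le\tfrac{1+\xi}2D(q^*\|P^+)+\tfrac{1-\xi}2D(q^*\|P^-)=J(q^*).
\]
The derivative $\varsigma'$ is even and decreases on $[0,\infty)$, so $\bar\varsigma$ is monotone on $[0,r]$. Hence $q^*$ lies between $\bar\varsigma(0)$ and $\bar\varsigma(r)$. Therefore $J(q^*)\le J(\bar\varsigma(r))$, which proves~\eqref{eq:chernoff}.

The function $M(\xi)=\prod_i\E[e^{\xi\theta_i}\sech\theta_i]$ equals $1$ at $\xi=\pm1$, so it has a stationary point $\xi\in(-1,1)$. Tilt the law of each $\theta_i$ by $e^{\xi\theta_i}\sech\theta_i$, and write $\E^*$ for the new expectation. Then $\E^*S=0$, and the entropy equals $M(\xi)\,\E^*[e^{-\xi S}g(S)]$.

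Let $\theta_0=\artanh\rho$, and let $\sigma^2\le K\theta_0^2$ be the tilted variance of $S$. If $\sigma\le10\theta_0$, the event $|S|\le20\theta_0$ has tilted probability at least $3/4$ by Chebyshev's inequality. Otherwise, by the Berry--Esseen theorem, it has probability at least $(9-4)\theta_0/\sigma\ge5/\sqrt K$. On this event $e^{-\xi S}g(S)$ is bounded below by a positive constant. Together with~\eqref{eq:chernoff}, this proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:key}(a)}\label{app:a}

We view $\nu$ as a mixture of its posteriors $\nu_u$, which are nearly products when $\Psi$ is small. Decompositions of this kind appear in~\cite{austin,eldan}, and our use of Pinsker's inequality follows Marton~\cite{marton}.

Let $U'=VZ'$ be a second observation of $V$, with independent noise. Let $\mu$ be the common law of $U$ and $U'$, and let $P_u$ be the law of $U'$ given $U=u$. We write $a(u)$ for the vector $(a_t(u))_t$, and $\|\cdot\|$ for the Euclidean norm.

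\begin{lemma}\label{lem:replica}
If $\rho\le0.05$, then $\E\|a(U)-a(U')\|^2\le9T$.
\end{lemma}

\begin{IEEEproof}
By subadditivity of entropy, and because the channel is memoryless,
\[
\sum_tI(V_t;U'|U)\le T+I(V;U'|U)\le T+\sum_tI(V_t;U'_t|U).
\]
Hence $\sum_tI(V_t;U'_{-t}|U,U'_t)\le T$.

Each of $U_t$ and $U'_t$ can be generated by copying $V_t$ with probability $\rho$ and tossing a fair coin otherwise. Revealing which alternatives occurred gives
\[
I(U_t,U'_t;U'_{-t}|U_{-t})\le(1-(1-\rho)^2)\,I(V_t;U'_{-t}|U_{-t}).
\]
It follows that
\[
I(V_t;U'_{-t}|U,U'_t)=I(V_t;U'_{-t}|U_{-t})-I(U_t,U'_t;U'_{-t}|U_{-t})\ge(1-\rho)^2I(V_t;U'_{-t}|U_{-t}).
\]
Let $\tilde a_t=\E[V_t|U_{-t},U'_{-t}]$. Pinsker's inequality gives $\E\|\tilde a-a(U)\|^2\le2T/(1-\rho)^2$. The same holds for $a(U')$, and $8/(1-\rho)^2\le9$.
\end{IEEEproof}

Fix a small $\eta\in(0,1)$, and call $u$ \emph{good} if $\Psi(u)\le\eta^2n$. Then
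\begin{equation}\label{eq:good}
\Pr\{U\text{ is not good}\}\le\frac{\Psi}{\eta^2n},\qquad \|a(u)_A\|^2\le|A|\delta^2+\eta n
\end{equation}
for every good $u$ and every set $A$ of positions.

Suppose that $n\le x_0L/B$ for a fixed $x_0$, so that $n\rho^2=O(L)$. Here and in Appendix~\ref{app:b}, the constants in $O(\cdot)$ do not depend on $\eta$, and $\rho$ is taken small after $\eta$ is chosen. For $q\in[-1,1]^A$, let $Q_q$ be the product law on $\{\pm1\}^A$ with mean $\rho q$. The next lemma bounds $P_u$ from below by comparison with such laws.

\begin{lemma}\label{lem:dom}
Let $1/\rho\le n\le x_0L/B$. For each good $u$ there is a law $P_u^\circ\le2P_u$ with the following property. Take disjoint sets $A,A'$ of positions, any $w_{A'}$, and any $q\in[-1,1]^A$. If $W_A\sim Q_q$, then with probability $1-o(1)$,
\begin{equation}\label{eq:dom}
\ln\frac{Q_q(W_A)}{P^\circ_u(W_A|w_{A'})}\le\frac{\rho^2}2\|q-a(u)_A\|^2+O(\eta L).
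\end{equation}
This holds uniformly in all these choices.
\end{lemma}

\begin{IEEEproof}
Under $\nu_u$, the positive part of $\ln(\nu_u/\pi_u)$ has mean at most $\eta^2n+1$. So the set where $\nu_u\le e^{2\eta^2n+2}\pi_u$ has probability at least $1/2$. Let $\nu^\circ$ be $\nu_u$ conditioned on this set. Let $P^\circ_u$ be the law of $VZ'$ when $V\sim\nu^\circ$.

Call a law proportional to $\nu^\circ(v)\prod_t(1+r_tv_t)$, with all $|r_t|\le\rho$, a \emph{tilt}. Every tilt is at most $e^{3\rho n}\nu^\circ$. Its divergence from $\pi_u$ is therefore at most $2\eta^2n+3+3\rho n\le3\eta^2n$. This divergence is at least the sum of the divergences of the marginals. By Pinsker's inequality, the mean of every tilt is thus within $\sqrt{6n}\,\eta$ of the mean $m(u)$ of $\nu_u$.

Removing the factor $1+r_tv_t$ changes the mean of $V_t$ by at most $\rho/(1-\rho)\le2\rho$. For the same reason,
\begin{equation}\label{eq:ma}
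|m_t(u)-a_t(u)|\le2\rho .
\end{equation}

Let $\nu'$ be the tilt with $r_t=\rho w_t$ on $A'$ and $r_t=0$ elsewhere. For $0\le r\le\rho$, put
\[
P^r(w_A)=2^{-|A|}\,\E_{\nu'}\prod_{t\in A}(1+rw_tV_t),\qquad d(r)=D(Q_{rq/\rho}\|P^r).
\]
Then $d(0)=0$ and $P^\rho=P^\circ_u(\cdot|w_{A'})$. For $t\in A$, let $\omega_t$ be the mean of $V_t$ under $\nu'$ tilted by $\prod_{j\in A\setminus\{t\}}(1+rw_jv_j)$. It does not depend on $w_t$. By the bounds above, $\|\omega-a(u)_A\|\le3\eta\sqrt n$ for every $r$ and every $w_A$.

Differentiating, with expectations under $Q_{rq/\rho}$,
\[
d'(r)=\sum_{t\in A}\E\Big[q_t\artanh(rq_t)-q_t\artanh(r\omega_t)-\frac{r\omega_t(q_t-\omega_t)}{1-r^2\omega_t^2}\Big]
=r\,\E\|q-\omega\|^2+O(nr^3).
\]
Hence $d(\rho)\le\rho^2\|q-a(u)_A\|^2/2+O(\eta L)$. The left side of~\eqref{eq:dom} has mean $d(\rho)$, and it changes by at most $6\rho$ when one symbol of $W_A$ is flipped. By the Efron--Stein inequality, its variance is $O(n\rho^2)=O(L)$. Chebyshev's inequality completes the proof.
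\end{IEEEproof}

We now prove part (a). Bounding divergence by $\chi^2$-divergence,
\[
G\le\sum_tI(U_t;U_{-t})\le\frac{\rho^2}{1-\rho^2}\sum_t\Var a_t(U),
\]
which gives the first inequality.

Next we claim that, for small $\eta$, any two good $u,u'$ satisfy
\begin{equation}\label{eq:overlap}
\sum_w\min\{P_u(w),P_{u'}(w)\}\ge\tfrac12B^{1-\epsilon/2}.
\end{equation}
If $n\le1/\rho$, this holds because $P_u(w)\ge2^{-n}(1-\rho)^n\ge2^{-n}/4$ for all $w$. Otherwise apply Lemma~\ref{lem:dom} to the whole block with $q=0$. By~\eqref{eq:good}, a fraction $1-o(1)$ of all $w$ satisfy
\[
2^nP_u(w)\ge e^{-nB-O(\eta L)}\ge B^{1-\epsilon/2}.
\]
The same holds for $u'$, and~\eqref{eq:overlap} follows.

We finish with Le Cam's two-point argument~\cite{lecam}. For every $w$,
\[
\|a(u)-a(u')\|^2\le2\|a(w)-a(u)\|^2+2\|a(w)-a(u')\|^2 .
\]
Multiply by $\mu(u)\mu(u')\min\{P_u(w),P_{u'}(w)\}$, and sum over $w$ and over good pairs $u,u'$. By Lemma~\ref{lem:replica}, the right side sums to at most $36T$. For the remaining pairs, use $\|a(u)-a(u')\|^2\le4n$ and~\eqref{eq:good}. This gives
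\[
2\sum_t\Var a_t(U)=\sum_{u,u'}\mu(u)\mu(u')\|a(u)-a(u')\|^2\le72B^{\epsilon/2-1}T+8\Psi/\eta^2 .
\]
Since $T\le\Psi$ and $\rho^2=O(B)$, the second inequality of part (a) follows. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:key}(b)}\label{app:b}

By the definition of $G$,
\begin{equation}\label{eq:G}
G=\sum_t\E\phi(\rho a_t)-D(\mu\|\unif).
\end{equation}
We have $\phi(\rho a_t)\le B+\rho^2|\Delta_t|/2+\rho^4\le B+\Delta_t^2/24+3\rho^4$. This proves the case $x=\infty$. The case $x<1$ follows from part (a).

Let $1\le x<\infty$. Suppose that $G>\Psi/24+\gamma nB$ along some sequence $\rho\to0$, for a fixed $\gamma>\Gamma(x)$. Since $G\le n\rho^2$ by~\eqref{eq:G}, we get
\begin{equation}\label{eq:small}
T\le\Psi=O(L).
\end{equation}
We will contradict~\eqref{eq:small}. Choose $\alpha,\tau\in[0,1]$ and $\gamma_1,\gamma_2$ such that
\begin{equation}\label{eq:choice}
\alpha\tau^2<\gamma_1<\gamma_2<\gamma,\qquad \alpha(1-\tau)^2+\frac{1-\alpha}2<\frac1x .
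\end{equation}
For $x<2$, take $\alpha=0$. For $2\le x<4$, take $\tau=1/2$ and $\alpha$ slightly above $4\Gamma(x)$. For $x\ge4$, take $\alpha=1$ and $\tau$ slightly above $1-x^{-1/2}$.

\emph{Step 1: the vector $a(U)$ is widely spread.} Let
\[
\mathcal N(u)=\{u':\|a(u')-a(u)\|\le\eta\sqrt n\},\qquad
\mathcal S=\{u\text{ good}:\mu(\mathcal N(u))\le e^{-\gamma_2nB}\}.
\]
We show that $\mu(\mathcal S)\ge c$ for a constant $c>0$. Put
\[
\ell(u,w)=\rho\langle a(u),w\rangle-\frac{\rho^2}2\|a(u)\|^2,\qquad
\Phi(w)=\ln\Big(\frac12+\frac12\sum_u\mu(u)e^{\ell(u,w)}\Big).
\]
The mean of $e^\Phi$ under the uniform law is at most $1$. The variational formula for divergence therefore gives $D(\mu\|\unif)\ge\E\Phi(U')$.

Clearly $\Phi\ge-\ln2$. By Jensen's inequality, $\Phi(w)+\ln2$ is also at least $\ln\mu(\mathcal N(u))$ plus the $\mu$-average of $\ell(u',w)$ over $u'\in\mathcal N(u)$. We have $\E[U'|U=u]=\rho\,m(u)$. So, by~\eqref{eq:ma}, each $u'\in\mathcal N(u)$ satisfies
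\[
\E[\ell(u',U')|U=u]\ge\frac{\rho^2}2\|a(u)\|^2-O(\eta L)\ge\sum_t\phi(\rho a_t(u))-O(\eta L).
\]
For each $u$, use the better of these two lower bounds to $\E[\Phi(U')|U=u]$. With~\eqref{eq:G}, this gives
\[
\gamma nB<G\le\E\min\{n\rho^2,\,-\ln\mu(\mathcal N(U))\}+O(\eta L).
\]
By~\eqref{eq:good} and~\eqref{eq:small}, $U$ is good with probability $1-o(1)$. The right side is thus at most $\gamma_2nB+n\rho^2\mu(\mathcal S)+O(\eta L)$. For small $\eta$, this gives $\mu(\mathcal S)\ge c$.

\emph{Step 2: a symmetric experiment.} We split the block in two, as in the straight-line bound of Shannon, Gallager, and Berlekamp~\cite{sgb}. Let $A$ be the first $\lceil\alpha n\rceil$ positions, and let $A^c$ be the rest. Generate the following in order:
\begin{enumerate}
\item $\Lambda\sim\mu(\cdot|\mathcal S)$;
\item $W_A\sim Q_q$, where $q=\tau a(\Lambda)_A$;
\item $\Lambda'$, drawn independently from the conditional law of $\Lambda$ given $W_A$;
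\item $W_{A^c}\sim Q_{q'}$, where $q'=\frac12(a(\Lambda)+a(\Lambda'))_{A^c}$.
\end{enumerate}
The law of $(\Lambda,\Lambda',W)$ is unchanged when $\Lambda$ and $\Lambda'$ are exchanged. We consider three events with the same symmetry.

The first is $\Lambda\notin\mathcal N(\Lambda')$. Given $\Lambda$, the variable $\ln(2^{|A|}Q_q(W_A))$ has mean at most $\alpha\tau^2nB+O(\eta L)$ and variance $O(L)$. For small $\eta$, it is at most $\gamma_1nB$ with probability $1-o(1)$. Where this holds, the law of $(\Lambda,W_A,\Lambda')$ is at most $e^{\gamma_1nB}$ times the law obtained by drawing $W_A$ uniformly, keeping the same kernel from $W_A$ to $\Lambda'$. Under that law, $\Lambda$ is independent of $\Lambda'\in\mathcal S$. Hence
\[
\Pr\{\Lambda\in\mathcal N(\Lambda')\}\le o(1)+e^{(\gamma_1-\gamma_2)nB}/c=o(1).
\]

The second is
\[
\|(a(\Lambda)-a(\Lambda'))_{A^c}\|^2\le2(1-\alpha)n\delta^2+4\eta n .
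\]
The two vectors are independent and identically distributed given $W_A$, so their inner product has nonnegative mean. By~\eqref{eq:good}, the left side has mean at most $2(1-\alpha)n\delta^2+2\eta n$. By Markov's inequality, this event has probability at least $\eta/3$.

The third is that~\eqref{eq:dom} holds with $u=\Lambda$, both on $A$ and on $A^c$ given $W_A$, and that the same is true with $\Lambda$ and $\Lambda'$ exchanged. By Lemma~\ref{lem:dom} and symmetry, this has probability $1-o(1)$.

The intersection $\Omega$ of the three events has probability at least $\eta/4$. On $\Omega$, the vector $a(W)$ is farther than $\eta\sqrt n/2$ from $a(\Lambda)$ or from $a(\Lambda')$. By symmetry,
\begin{equation}\label{eq:aux}
\Pr\{\Omega,\ \|a(W)-a(\Lambda)\|>\eta\sqrt n/2\}\ge\eta/8 .
\end{equation}

\emph{Step 3: change of measure.} On $\Omega$, adding the two instances of~\eqref{eq:dom} for $\Lambda$ gives
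\[
\ln\frac{Q_q(W_A)\,Q_{q'}(W_{A^c})}{P_\Lambda(W)}\le\Big(\alpha(1-\tau)^2+\frac{1-\alpha}2\Big)nB+O(\eta L).
\]
By~\eqref{eq:choice}, this is at most $(1-\zeta)L$ for some $\zeta>0$, provided $\eta$ is small. Insert this bound and $\mu(\cdot|\mathcal S)\le\mu/c$ into~\eqref{eq:aux}, and sum out $\Lambda'$. We obtain
\[
\Pr\{\|a(U')-a(U)\|>\eta\sqrt n/2\}\ge c\,\eta B^{1-\zeta}/8 .
\]
Lemma~\ref{lem:replica} now gives $9T\ge c\,\eta^3nB^{1-\zeta}/32$, which is of order $LB^{-\zeta}$. This contradicts~\eqref{eq:small}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}(ii)}\label{app:exact}

Here $n,\rho,\delta$ are fixed, and $o(1)$ refers to $K\to\infty$. Call a map \emph{transparent} if $\E_Y\Psi=0$. There are finitely many maps. So, by~\eqref{eq:strict}, all other maps have $b(f)\le B-d_0$ for some $d_0>0$.

For a transparent map, $a_t^2=\delta^2$, and by Lemma~\ref{lem:key}(a), $a_t$ depends only on $Y$. Write $a_t=\delta\sigma_t(Y)$. The single-symbol conditional laws of $U$ given $Y$ then force $p(u|y)=2^{-n}\prod_t(1+\rho\delta\sigma_t(y)u_t)$. Hence $\sigma(Y)$ is a sufficient statistic, and $p(\sigma|u)=p(\sigma)\prod_t(1+\rho\delta\sigma_tu_t)$. This sums to $1$ over $\sigma$ for every $u$, so all nonconstant Fourier coefficients of $p(\sigma)$ vanish. A transparent relay is therefore equivalent to a forwarding relay, for every input law. It remains to show that, for large odd $K$, optimal maps are all transparent.

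Let $\theta=\artanh(\rho\delta)$, which we may assume is at most $1$. Put $\bar g(v)=\sum_{k\in\mathbb Z}g(v+2k\theta)$. We claim that $\bar g$ is least at $v=\theta$. Since $g-g''=\sech$, the Fourier transform of $g$ is $\hat g(\omega)=\pi\sech(\pi\omega/2)/(1+\omega^2)$. With $y=\pi(v-\theta)/\theta$, Poisson summation gives
\[
\theta\,(\bar g(v)-\bar g(\theta))=\sum_{k\ge1}(-1)^{k+1}\hat g(\pi k/\theta)(1-\cos ky).
\]
This is nonnegative, because $1-\cos ky\le k^2(1-\cos y)$ and $k^2\hat g(\pi k/\theta)\le4e^{-4(k-1)}\hat g(\pi/\theta)$.

Let $S_l$ be a sum of $l$ independent fair signs. The local limit theorem and dominated convergence give, for fixed $v$,
\[
\E g(v+\theta S_l)\sim\sqrt{2/(\pi l)}\;\bar g(v+l\theta).
\]
By Lemma~\ref{lem:edge}, $H_{\rm f}(K)\sim\sqrt{2/(\pi K)}\,z^K\bar g(\theta)$ for odd $K$. This is the only use of parity.

Suppose that, for infinitely many odd $K$, some optimal choice contains $j\ge1$ maps that are not transparent. Along a subsequence, either $j\to\infty$, or $j$ and these maps are fixed. In the first case,~\eqref{eq:avg} shows that $H(U|\bar Y)/H_{\rm f}(K)\to\infty$.

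In the second case, number these relays $1,\dots,j$. For each $t$ and each value of $U_{-t}$, Lemma~\ref{lem:edge} gives the conditional entropy of $U_t$ as
\begin{align*}
z^{K-j}\,\E\Big[g\Big(\sum_{i\le j}\theta_i+\theta S_{K-j}\Big)\prod_{i\le j}\sech\theta_i\Big]
&\ge(1-o(1))H_{\rm f}(K)\prod_{i\le j}\frac{\E\sech\theta_i}{z}\\
&\ge(1-o(1))H_{\rm f}(K)\exp\sum_{i\le j}\big(B-\E\beta(y_i)\big).
\end{align*}
The first step uses $\bar g\ge\bar g(\theta)$, and the second uses Jensen's inequality. Averaging as in~\eqref{eq:avg}, we get $H(U|\bar Y)\ge(e^{d_0}-o(1))\,nH_{\rm f}(K)$.

In both cases,~\eqref{eq:uniform} gives $C_{K,n}<R_{\rm f}(K)$ for large $K$ in the subsequence, which is impossible. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

Precede $F$ by a uniformly random permutation and sign change of its input. Let a fraction $\lambda$ of the relays forward. Divide the others among the finitely many maps in proportion to their probabilities, up to rounding.

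For two source blocks $u,u'$, the Bhattacharyya distance of a relay is $-\ln\sum_y\sqrt{p(y|u)p(y|u')}$. Its average over the symmetrized $F$ depends only on the Hamming distance $j$ between the blocks. Call this average $d_j$. The union bound and Lemma~\ref{lem:uniform} give
\[
E_n\ge\min_{1\le j\le n}\{\lambda jB+(1-\lambda)d_j\}.
\]
If the blocks differ only at $t$, the distance is $-\ln\E[\sqrt{1-\rho^2a_t^2}\,|\,U_{-t}=u_{-t}]$. Two uses of Jensen's inequality give
\[
d_1\ge\beta(\rho\sqrt s)\ge B+\rho^2(s-\delta^2)/2 .
\]
Part (a) follows with $\lambda=2/3$.

For part (b), the terms with $j\ge2/\lambda$ are at least $2B$. Let $2\le j<2/\lambda$, let $A$ be the set where the blocks differ, and put $\tilde a_t=\E[V_t|Y,U_{A^c}]$. For $t\in A$, we have $\tilde a_t=a_t+O(\rho)$, with constants depending only on $j$. By Bayes' rule,
\[
p(y|u)=p(y|u_{A^c})\Big(1+\rho\sum_{t\in A}u_t\tilde a_t+O(\rho^2)\Big).
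\]
The distance is therefore at least
\[
\frac12\sum_y\Big(\sqrt{p(y|u)}-\sqrt{p(y|u')}\Big)^2=\frac{\rho^2}2\sum_yp(y|u_{A^c})\Big(\sum_{t\in A}u_t\tilde a_t\Big)^2+O(\rho^3).
\]
Averaging over $u_A$ removes the cross terms. Averaging over $u_{A^c}$, $A$, and $F$ then gives $d_j\ge j\rho^2s/2-O(\rho^3)$. This is at least $3B/2$ for small $\rho$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:mask}}\label{app:mask}

For $x\le2$, forwarding suffices. Let $2<x<\infty$, and fix $0<\gamma<\Gamma(x)$. Put $k=\lceil L^{3/2}\rceil$, and define $\delta'$ by
\[
k\phi(\delta')=k\phi(\delta)+\gamma nB-2L^{0.9}.
\]
Then $\delta'\to\delta$, and $k(\delta'-\delta)=(\gamma+o(1))\,nB/\artanh\delta$. We use three codes.
\begin{enumerate}
\item A covering code of length $k$ with at most $k^{O(1)}e^{k\phi(\delta')}$ words, such that every $v\in\{\pm1\}^k$ has a word $\hat v$ with $\langle v,\hat v\rangle\ge k\delta'$. It exists by the greedy covering bound~\cite{covering}.
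\item A code of length $k$ for the second hop with $M_1=\lceil e^{k\phi(\delta)-L^{0.9}}\rceil$ words. By Feinstein's lemma~\cite{feinstein} and Hoeffding's inequality, its maximal error probability can be made $\epsilon_1\le e^{-cL^{0.3}}$, for some $c>0$.
\item A list of $M_2=\lceil e^{\gamma nB}\rceil$ independent uniform masks $\chi(1),\dots,\chi(M_2)$ on the positions $t>k$. This is the randomness of the map $F$.
\end{enumerate}
For small $\rho$, the covering code has at most $M_1M_2$ words. The relay quantizes its first $k$ symbols and writes the index as $(J_1,J_2)$. It sends the codeword for $J_1$ in the first $k$ positions, and $X_t=V_t\chi_t(J_2)$ for $t>k$.

For $t>k$, the product $Y_tU_t=\chi_t(J_2)N_tZ_t$ is an observation of the mask through a BSC whose noise has mean $\rho\delta$. Suppose $J_2$ is decoded from any $n-k-1$ of these products. Gallager's random coding bound~\cite[Thm.~5.6.1]{gallager} gives, for $0\le r\le1$, the average error probability
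\[
\epsilon_2\le M_2^{\,r}\bigg[\frac{(1+\rho\delta)^{1/(1+r)}+(1-\rho\delta)^{1/(1+r)}}2\bigg]^{(1+r)(n-k-1)}
=\exp\Big(-nB\Big(\frac r{1+r}-r\gamma-o(1)\Big)\Big).
\]
By~\eqref{eq:rel} and the choice of $\gamma$, we have $x\,\mathcal E(\gamma)>1$. Since $\ln n\sim L$, the best $r$ gives $n\epsilon_2\to0$.

We now form an estimate $\tilde V_t\in\{\pm1\}$ of $V_t$ from $(Y,U_{-t})$. For $t\le k$, decode both indices and use the covering word. For $t>k$, decode $J_2$ without position $t$, and use $Y_t\chi_t(\hat J_2)$. By the Cauchy--Schwarz inequality,
\[
n\sqrt s\ge\sum_t\E|a_t|\ge\sum_t\E[V_t\tilde V_t]\ge k\delta'+(n-k)\delta-2k\epsilon_1-2n\epsilon_2
=n\delta+\frac{(\gamma-o(1))\,nB}{\artanh\delta}.
\]
Hence $s-\delta^2\ge2\kappa(\gamma-o(1))B$. Apply Lemma~\ref{lem:mix}(b), and then let $\lambda\downarrow0$ and $\gamma\uparrow\Gamma(x)$.

For $x=\infty$, split the block into sub-blocks of a finite scale $x'$, and forward the $o(n)$ remaining symbols. The value of $s$ is the average of its values on the parts, weighted by length. Apply Lemma~\ref{lem:mix}(b) as before, and let $x'\to\infty$. \hfill$\blacksquare$

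\end{document}
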